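# Capacitated Covering, Discrepancy and the Factorization Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study set multicover with costs, demands and capacities in terms of the factorization norm $\gamma=\gamma_2(A)$ of its 0/1 constraint matrix. This norm is at most 3 for the capacitated $b$-edge dominating set problem, whose rows and columns can be arbitrarily dense. We show that a bounded norm alone gives a constant approximation factor. The natural LP relaxation has integrality gap at most $\gamma^2+1$, and at most $\gamma^2$ for 0/1 demands. A deterministic polynomial time algorithm attains both factors up to any $\varepsilon>0$. We also prove, non-algorithmically, that every integer matrix has hereditary discrepancy at most $3\gamma^2$, whatever its size. For each integer $k\ge2$, matrices with $\gamma^2\le k$ show that none of these bounds can be brought below $k$. As an application, minimum cost dominating set is approximable within $\tau^2$ in graphs whose least eigenvalue is at least $-\tau$, for rational $\tau\ge1$.

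**Keywords** set multicover, edge dominating set, integrality gap, factorization norm, discrepancy

## 1 Introduction

Let $A$ be an $m\times n$ 0/1 matrix, and say that column $j$ *covers* row $i$ if $A_{ij}=1$. Each row has an integer demand $b_i$, and each column has a cost $w_j$ and an integer capacity $c_j$. The *$(b,c)$-cover problem* asks for a cheapest multiset of columns that covers each row $i$ at least $b_i$ times and uses each column $j$ at most $c_j$ times. Weighted set cover is the case $b=1$. When rows and columns are the edges of a graph, and an edge covers the edges it meets, we obtain the *capacitated $b$-edge dominating set* ($(b,c)$-EDS) problem.

The classical guarantees rely on sparsity. A factor of $f$ is achievable when rows have at most $f$ ones [14]. Set cover is approximable within the harmonic number $\theta_\Delta$ when columns have at most $\Delta$ ones [9]. Further guarantees hold for small shallow-cell complexity [2,8], a condition that excludes even vertex cover. For unit costs, set cover with VC-dimension $d$ is approximable within $O(d\log(d\cdot\mathrm{OPT}))$ [6].

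None of these gives a constant for edge domination. Nevertheless, weighted EDS is approximable within 2.1 [7] and even within 2 [11,24]. Berger, Fukunaga, Nagamochi and Parekh [5] obtained $8/3$ for $(b,c)$-EDS, and $k\theta_k$ for EDS in hypergraphs with edges of size at most $k$. Their algorithms pass from edges to vertex degrees. In matrix terms, the EDS matrix of a simple graph is $N^TN-I$, where $N$ is the vertex-edge incidence matrix. So its entries are inner products of short vectors.

In this paper we show that this property alone suffices, even if the vectors have no combinatorial meaning. The *factorization norm* of a real matrix is
$$\gamma_2(A)=\min\Big\{\max_i\|u_i\|\cdot\max_j\|v_j\| \;\Big|\; A_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\},$$
where the vectors lie in a Euclidean space of any dimension. For a 0/1 matrix, $\gamma_2(A)^2\le\min\{f,\Delta,\operatorname{rank}A\}$, and boundedness of the norm is preserved by entrywise Boolean operations. For EDS the norm is at most 3. Writing $\gamma=\gamma_2(A)$, we prove two main results.

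*Covering (Theorem 3).* For every 0/1 matrix, the $(b,c)$-cover problem has integrality gap at most $\gamma^2+1$. For 0/1 demands the gap is at most $\gamma^2$. Both factors are attained, up to any $\varepsilon>0$, in deterministic polynomial time.

*Discrepancy (Theorems 4 and 5).* Every integer matrix has hereditary discrepancy at most $3\gamma^2$. Hence every fractional vector has a rounding of no greater cost that changes each constraint by at most $3\gamma^2$. We do not give a polynomial time algorithm for this rounding.

For integer values of $\gamma^2$, the bound for 0/1 demands is exact and the bound for general demands is within 1 of the truth. The discrepancy bound is within a factor of 3. We do not improve the constant $8/3$ for $(b,c)$-EDS itself.

The closest earlier result is that of Matoušek, Nikolov and Talwar [22], who showed that hereditary discrepancy lies between $\Omega(\gamma/\log m)$ and $O(\gamma\sqrt{\log m})$. The theorem of Beck and Fiala [4] is independent of the size of the matrix, but needs sparse columns. It extends to signed sums of $L$ 0/1 matrices of norm one, with a bound depending on $L$. Hambardzumyan, Hatami and Hatami [15] proposed bounding $L$ in terms of $\gamma$; see also [12,25]. The general bounds on $L$ that we know of are at least exponential in $\gamma$, and our proofs use no such decomposition. To our knowledge, no bound polynomial in $\gamma$ and independent of $m$ and $n$ was known, either for covering or for discrepancy.

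Each main result combines an existing technique with a new use of integrality.

For covering, the identity $A_{ij}=\langle u_i,v_j\rangle^2$ lets one matrix inequality control all the constraints. We maintain this inequality by the barrier method of Batson, Spielman and Srivastava [3]. Related uses of that method are the sequential sampling of Cohen, Musco and Pachocki [10] and the rounding with costs of Lau and Zhou [19]. We prove the version we need, since its exact constants matter.

For discrepancy, we show that the Voronoi cell of the lattice generated by the $u_i$ changes slowly under translation along each $v_j$. We then apply the balancing method with which Guo, Fang and Lu [13] proved the Komlós conjecture.

Section 2 fixes notation, and Section 3 describes the relaxation and the factorizations we use. Section 4 gives the approximation algorithm, and Section 5 the discrepancy bound. Section 6 contains lower bounds. Section 7 treats domination in graphs and hypergraphs and some related problems.

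## 2 Preliminaries

Vector norms are Euclidean. A *rounding* of $x\in\mathbb R^n$ is an integer vector $\bar x$ with $\lfloor x_j\rfloor\le\bar x_j\le\lceil x_j\rceil$ for all $j$. The *discrepancy* of $A$ is $\min_{\sigma\in\{-1,1\}^n}\|A\sigma\|_\infty$. The *hereditary discrepancy* $\operatorname{herdisc}(A)$ is the largest discrepancy of a submatrix.

The function $\gamma_2$ is a norm and does not increase on passing to submatrices. It is at most the largest norm of a row, and at most the largest norm of a column. It also equals the least $g$ for which some positive semidefinite matrix with diagonal entries at most $g$ has $A$ as its upper right block. See [22,25] for these facts.

For symmetric matrices, $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite. If $X,Y\succeq0$, then $\operatorname{tr}(XY)\ge0$, and the inequality is strict when $X\succ0$ and $Y\ne0$. The Lieb–Thirring inequality [20] states that, for $X,Y\succeq0$ and every integer $q\ge1$,
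$$\operatorname{tr}\big((XY)^q\big)\le\operatorname{tr}(X^qY^q).\tag{1}$$

A *convex body* is a compact convex set with nonempty interior. For a convex body $K$ and a vector $z$, let
$$e(K,z)=\frac{\operatorname{vol}\{y\in K\mid y+z\notin K\}}{\operatorname{vol}K}.$$

## 3 LP relaxation and factorizations

We allow $A$ to be any nonzero matrix of nonnegative integers, and say so when its entries must be 0 or 1. Let $b\in\mathbb Z_+^m$, $c\in(\mathbb Z_+\cup\{+\infty\})^n$ and $w\in\mathbb Q_+^n$. The $(b,c)$-cover problem is
$$\begin{array}{ll}\text{minimize}&w^Tx\\ \text{subject to}&Ax\ge b,\quad 0\le x\le c,\quad x\in\mathbb Z^n.\end{array}\tag{2}$$
We assume that (2) is feasible, and let $x^*$ be an optimal solution of its LP relaxation. All our approximation factors are proved against $w^Tx^*$, so they also bound the integrality gap. Every rounding of $x^*$ respects the capacities.

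Let $q\ge1$ be an integer, and let $\kappa>0$ and $\alpha\ge1$ be rational. A *$(q,\kappa,\alpha)$-factorization* of $A$ consists of rational matrices $U_1,\dots,U_m,V_1,\dots,V_n\succeq0$ of a common order such that, for all $i$ and $j$,

(a) $A_{ij}\le\operatorname{tr}(U_iV_j)\le\alpha A_{ij}$,

(b) $\operatorname{tr}U_i\le\kappa$,

(c) $\operatorname{tr}(V_j^q)\le1$.

The main theorem uses only $q=\alpha=1$, where (1) is trivial. Other values are needed in Section 7.

We will use that a rational matrix $X\succeq0$ is the Gram matrix of rational vectors, computable in polynomial time. Indeed, symmetric Gaussian elimination writes $X=\sum_t\delta_tz_tz_t^T$ with rational $z_t$ and rational $\delta_t>0$. If $\delta_t=s/s'$ with positive integers $s,s'$, then the binary expansion of $ss'$ expresses $\delta_t=ss'/s'^2$ as a sum of polynomially many rational squares.

**Lemma 1** *Let $A$ be a 0/1 matrix and let $\varepsilon>0$ be rational. A $(1,\kappa,1)$-factorization of $A$ with $\kappa\le\gamma_2(A)^2+\varepsilon$ can be computed in polynomial time.*

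*Proof* The semidefinite program for $\gamma_2(A)$ in Section 2 has $g$ and the two diagonal blocks as variables. With the added constraint $g\le m+n+1$, its feasible region is bounded and contains a ball of inverse polynomial radius. The ellipsoid method therefore finds a rational feasible solution with $g^2\le\gamma_2(A)^2+\varepsilon$.

This gives rational vectors with $\langle u_i,v_j\rangle=A_{ij}$ and $\|u_i\|^2,\|v_j\|^2\le g$. Put $U_i=g\,u_iu_i^T$ and $V_j=v_jv_j^T/g$. Then (b) and (c) hold with $\kappa=g^2$, and
$$\operatorname{tr}(U_iV_j)=\langle u_i,v_j\rangle^2=A_{ij}^2=A_{ij}.\qquad\square$$

## 4 An approximation algorithm for the $(b,c)$-cover problem

The algorithm examines each column once and maintains a matrix $M\succ0$. Selecting column $j$ adds $a_jV_j$ to $M$, and discarding it subtracts $d_jV_j$. The positive numbers $a_j$ and $d_j$ are specified later.

For $M\succ0$ and $W\succeq0$, put $\varphi_W(M)=\operatorname{tr}\big((M^{-1}W)^q\big)$. For $0\le j\le n$ and $S\subseteq\{1,\dots,j\}$, define
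$$\Phi_j(M,S)=w(S)+\sum_{k>j}w_k\left(\frac{d_k}{a_k+d_k}+d_k\big(q-1+\varphi_{V_k}(M)\big)\right),$$
where $w(S)=\sum_{k\in S}w_k$. The sum over $k>j$ will pay for the columns not yet examined.

---

**Algorithm 1** SELECT

**Input:** An integer $q\ge1$, rational matrices $V_j\succeq0$ satisfying (c), and rationals $a_j,d_j>0$ and $w_j\ge0$, for $j=1,\dots,n$.

**Output:** A set $S\subseteq\{1,\dots,n\}$.

**Step 1:** Set $M:=I$ and $S:=\emptyset$.

**Step 2:** For $j=1,\dots,n$, let $M^-=M-d_jV_j$ and $M^+=M+a_jV_j$. If $M^-\succ0$ and $\Phi_j(M^-,S)\le\Phi_j(M^+,S\cup\{j\})$, set $M:=M^-$. Otherwise set $M:=M^+$ and $S:=S\cup\{j\}$.

**Step 3:** Output $S$.

---

Every matrix $M$ is the identity plus at most $n$ terms taken from the input. So SELECT runs in exact arithmetic, in time polynomial in $q$ and the input size.

We first show that one random choice between $M^+$ and $M^-$ controls all the functions $\varphi_W$ simultaneously.

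**Lemma 2** *Let $M\succ0$, $V\succeq0$ and $a,d>0$. There is a number $p\in[0,1]$ such that $M-dV\succ0$ unless $p=1$,*
$$p\le\frac d{a+d}+d\big(q-1+\varphi_V(M)\big),\tag{3}$$
*and, for every $W\succeq0$,*
$$p\,\varphi_W(M+aV)+(1-p)\,\varphi_W(M-dV)\le\varphi_W(M).\tag{4}$$
*Here and in the proof, terms with coefficient $1-p$ are omitted when $p=1$.*

*Proof* Let $C=M^{-1/2}VM^{-1/2}$, and let $\ell$ be its largest eigenvalue. The arithmetic-geometric mean inequality gives $q\ell\le q-1+\ell^q\le q-1+\varphi_V(M)$. Hence (3) follows from
$$p\le\frac d{a+d}+qd\ell.\tag{5}$$

Put $Z=M^{-1/2}WM^{-1/2}$, so that $\varphi_W(M)=\operatorname{tr}(Z^q)$. Whenever $I+sC\succ0$, the matrix $(M+sV)^{-1}W$ is similar to $(I+sC)^{-1}Z$. By (1),
$$\varphi_W(M+sV)\le\operatorname{tr}\big((I+sC)^{-q}Z^q\big).$$
Thus (4) follows from $p(I+aC)^{-q}+(1-p)(I-dC)^{-q}\preceq I$. For this it suffices that
$$p(1+az)^{-q}+(1-p)(1-dz)^{-q}\le1\qquad\text{for }0\le z\le\ell.\tag{6}$$

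If $d\ell\ge1$, take $p=1$. If $\ell=0$, take $p=0$. In both cases all requirements hold.

In the remaining case $0<d\ell<1$, so $M-dV\succ0$. Let
$$\xi=1-d\ell,\qquad\zeta=\frac{\xi}{1+a\ell},\qquad p=\frac{1-\xi^q}{1-\zeta^q}.$$
Since $0<\zeta<\xi<1$, we have $0<p<1$. The left side of (6) is convex in $z$ and equals 1 at $z=0$. At $z=\ell$ it equals $\xi^{-q}(p\zeta^q+1-p)=1$. This proves (6).

Bernoulli's inequality gives $1-\xi^q\le qd\ell$ and
$$\zeta^{-q}-1\ge q(\zeta^{-1}-1)=q(a+d)\ell/\xi\ge q(a+d)\ell.$$
Therefore
$$p=(1-\xi^q)+\frac{1-\xi^q}{\zeta^{-q}-1}\le qd\ell+\frac d{a+d},$$
which is (5). $\square$

**Lemma 3** *The output $S$ of* SELECT *satisfies*
$$I+\sum_{j\in S}a_jV_j-\sum_{j\notin S}d_jV_j\succ0\qquad\text{and}\qquad w(S)\le\sum_{j=1}^nw_j\left(\frac{d_j}{a_j+d_j}+qd_j\right).$$

*Proof* The displayed matrix is the final value of $M$, and Step 2 keeps $M$ positive definite.

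Let $(M,S)$ be the state before column $j$ is examined. Take $p$ from Lemma 2 for $V_j$, $a_j$ and $d_j$. We bound $pw_j$ by (3), and apply (4) with $W=V_k$ for each $k>j$. This gives
$$p\,\Phi_j(M^+,S\cup\{j\})+(1-p)\,\Phi_j(M^-,S)\le\Phi_{j-1}(M,S).$$
Each alternative with a positive coefficient is available in Step 2, which takes an available alternative of least value. So the potential never increases.

The final potential is $w(S)$. The initial potential $\Phi_0(I,\emptyset)$ is at most the claimed bound, because $\varphi_{V_k}(I)\le1$ by (c). $\square$

**Theorem 1** *Suppose that a $(q,\kappa,\alpha)$-factorization of $A$ is given. For $x,w\in\mathbb Q_+^n$ and rational $\lambda>0$, a rounding $\bar x$ of $x$ with*
$$(A\bar x)_i>(Ax)_i-\lambda\ \text{ for all }i\qquad\text{and}\qquad w^T\bar x\le\Big(\alpha+\frac{q\kappa}\lambda\Big)w^Tx$$
*can be computed in time polynomial in $q$ and the input size.*

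*Proof* By setting aside the integer part of $x$, we may assume that $x\in[0,1)^n$. Set $\bar x_j=0$ if $x_j=0$. Set $\bar x_j=1$ if $x_j\ge1/\alpha$, which costs at most $\alpha w_jx_j$. Let $J$ be the set of remaining columns. Run SELECT on $J$ with
$$a_j=\frac\kappa\lambda\Big(\frac1\alpha-x_j\Big),\qquad d_j=\frac\kappa\lambda x_j,$$
and let $\bar x$ agree on $J$ with the incidence vector of the output. Since $d_j/(a_j+d_j)=\alpha x_j$, Lemma 3 gives the cost bound. It also gives
$$M=I+\frac\kappa\lambda\sum_{j\in J}\Big(\frac{\bar x_j}\alpha-x_j\Big)V_j\succ0.$$

If $U_i=0$, then row $i$ of $A$ is zero and there is nothing to prove. Otherwise (a) and (b) yield
$$0<\operatorname{tr}(U_iM)\le\kappa+\frac\kappa\lambda\sum_{j\in J}A_{ij}(\bar x_j-x_j).$$
So the last sum exceeds $-\lambda$. Outside $J$ we have $\bar x_j\ge x_j$, and the theorem follows. $\square$

**Theorem 2** *Given a $(q,\kappa,\alpha)$-factorization of $A$, problem* (2) *is approximable within $q\kappa+\alpha$ in time polynomial in $q$ and the input size. If $b\in\{0,1\}^m$, it is approximable within $q\kappa$.*

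*Proof* Apply Theorem 1 to $x^*$ with $\lambda=1$. Each $(A\bar x)_i$ is an integer greater than $b_i-1$, so $\bar x$ is feasible. This proves the first claim.

Now let $b\in\{0,1\}^m$. Run SELECT on the columns with $x_j^*>0$, all of which have $c_j\ge1$. Use $d_j=\kappa x_j^*$ and $a_j=a$, for a large integer $a$. Let $S$ be the output and $M$ the final matrix.

Suppose that $b_i=1$ and $A_{ij}=0$ for all $j\in S$. By (a), $U_i\ne0$ and $\operatorname{tr}(U_iV_j)=0$ for $j\in S$. Hence
$$0<\operatorname{tr}(U_iM)=\operatorname{tr}U_i-\kappa\sum_jx_j^*\operatorname{tr}(U_iV_j)\le\kappa-\kappa(Ax^*)_i\le0,$$
a contradiction. So the incidence vector of $S$ is feasible.

Lemma 3 gives $w(S)\le(q\kappa+\kappa/a)w^Tx^*$. Let $D$ be a common denominator of the $w_j$ and of $q\kappa w^Tx^*$, and choose $a>D\kappa w^Tx^*$ with polynomially many bits. Then $w(S)-q\kappa w^Tx^*$ is a multiple of $1/D$ that is less than $1/D$. It is therefore at most zero. $\square$

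**Theorem 3** *Let $A$ be a 0/1 matrix and $\gamma=\gamma_2(A)$. The integrality gap of* (2) *is at most*

(i) *$\gamma^2+1$ for arbitrary $b$, $c$ and $w$;*

(ii) *$\gamma^2$ if $b\in\{0,1\}^m$;*

(iii) *$(1+\gamma/\sqrt\beta)^2$ if $c=+\infty$ and every nonzero demand is at least an integer $\beta\ge1$.*

*For every $\varepsilon>0$, a deterministic polynomial time algorithm achieves each of these factors plus $\varepsilon$.*

*Proof* Compute the factorization of Lemma 1. Theorem 2 gives the algorithms for (i) and (ii).

For (iii), apply Theorem 1 to $(1+\lambda/\beta)x^*$. A row with $b_i\ge\beta$ receives more than $(1+\lambda/\beta)b_i-\lambda\ge b_i$. The cost grows by a factor of at most $(1+\lambda/\beta)(1+\kappa/\lambda)$. This approaches $(1+\gamma/\sqrt\beta)^2$ as $\kappa\to\gamma^2$ and $\lambda\to\gamma\sqrt\beta$.

Letting $\varepsilon\to0$ proves the bounds on the gap. $\square$

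## 5 Discrepancy and rounding at no extra cost

Theorem 1 increases the cost and bounds the error on one side only. We now remove both restrictions, for integer matrices with entries of either sign.

The *Voronoi cell* of a full-rank lattice $\Lambda\subset\mathbb R^r$ is
$$P=\{y\in\mathbb R^r\mid\langle u,y\rangle\le\|u\|^2/2\text{ for all }u\in\Lambda\}.$$
It is a convex body with $P=-P$, and its translates by $\Lambda$ tile $\mathbb R^r$. The next lemma is where integrality is used.

**Lemma 4** *If $\langle u,v\rangle\in\mathbb Z$ for all $u\in\Lambda$, then $e(P,tv)\le|t|\,\|v\|^2$ for every real $t$.*

*Proof* We may assume $t>0$, replacing $v$ by $-v$ if necessary. Let $Y$ be uniformly distributed in $P$. With probability one, $Y$ is interior to $P$ and $Y+tv$ has a unique nearest lattice point $Z$.

The set $P+tv$ also tiles space under $\Lambda$. Subtracting the nearest lattice point therefore cuts it into finitely many pieces and reassembles them into $P$, up to a null set. Thus $Y+tv-Z$ is again uniform in $P$. Comparing expectations gives
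$$\mathbb E Z=tv.$$

If $Z\ne0$, then
$$\langle Z,Y\rangle<\|Z\|^2/2\le\langle Z,Y+tv\rangle.$$
The first inequality holds because $Y$ is interior to $P$. The second holds because $Y+tv$ is at least as close to $Z$ as to $0$. So the integer $\langle Z,v\rangle$ is positive, and hence at least 1. Consequently
$$e(P,tv)\le\Pr[Z\ne0]\le\mathbb E\langle Z,v\rangle=t\|v\|^2.\qquad\square$$

The following lemma is a variant of [13, Corollary 2.3], which builds on a transform of Banaszczyk [1]. That corollary assumes a bound in every direction, whereas Lemma 4 covers only certain directions. We therefore include a proof. The lift and its constants are those of [13]. The induction in a growing dimension follows Karingula and Lovett [16].

**Lemma 5** *Let $K\subset\mathbb R^r$ be a convex body with centroid $\mu$. Suppose that $v_1,\dots,v_n\in\mathbb R^r$ satisfy $e(K,tv_j)\le|t|/6$ for all $j$ and all real $t$. Then $\mu+\sum_j\sigma_jv_j\in K$ for some $\sigma\in\{-1,1\}^n$.*

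*Proof* We use induction on $n$, for all $r$ simultaneously. The case $n=0$ says that $\mu\in K$.

Let $n\ge1$ and $v=v_n$. For $y\in\mathbb R^r$, let $h(y)$ be the length of the possibly empty closed interval
$$I(y)=\{s\in[-3,3]\mid y+sv\in K\}.$$
Define
$$K'=\{(y,\eta)\mid I(y)\ne\emptyset,\ 0\le\eta\le h(y)\}\subset\mathbb R^{r+1}.$$
This is the image of the compact convex set $\{(y,s,s')\mid s,s'\in I(y),\ s\le s'\}$ under the linear map $(y,s,s')\mapsto(y,s'-s)$. By Fubini's theorem,
$$\operatorname{vol}K'=\int h(y)\,dy=6\operatorname{vol}K,\qquad\int y\,h(y)\,dy=\operatorname{vol}K\int_{-3}^3(\mu-sv)\,ds=6\mu\operatorname{vol}K.$$
So $K'$ is a convex body with a centroid of the form $(\mu,\eta_0)$. Moreover,
$$\begin{aligned}\eta_0=\frac{\int h(y)^2\,dy}{12\operatorname{vol}K}&=\frac1{12}\int_{-3}^3\!\int_{-3}^3\big(1-e(K,(s'-s)v)\big)\,ds\,ds'\\&\ge\frac1{12}\int_{-3}^3\!\int_{-3}^3\Big(1-\frac{|s'-s|}6\Big)\,ds\,ds'=\frac{36-12}{12}=2.\end{aligned}$$

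For every $z\in\mathbb R^r$,
$$\begin{aligned}e(K',(z,0))\operatorname{vol}K'&=\int\max\{0,h(y)-h(y+z)\}\,dy\\&\le\int_{-3}^3\operatorname{vol}\{y\mid y+sv\in K,\ y+z+sv\notin K\}\,ds\\&=6\,e(K,z)\operatorname{vol}K.\end{aligned}$$
Thus $e(K',(z,0))\le e(K,z)$, and the induction hypothesis applies to $K'$ and $(v_1,0),\dots,(v_{n-1},0)$. It gives signs such that $y=\mu+\sum_{j<n}\sigma_jv_j$ satisfies $(y,\eta_0)\in K'$.

Now $I(y)$ is a closed subinterval of $[-3,3]$ of length at least 2. It must contain $1$ or $-1$, and we take such a point as $\sigma_n$. $\square$

**Theorem 4** *Every integer matrix $A$ satisfies $\operatorname{herdisc}(A)\le3\gamma_2(A)^2$.*

*Proof* Since $\gamma_2$ does not increase on submatrices, it suffices to bound the discrepancy of a nonzero matrix $A$.

Among the factorizations $A_{ij}=\langle u_i,v_j\rangle$ attaining $\gamma_2(A)$, choose one in a space $\mathbb R^r$ of least dimension. Each of the two families spans $\mathbb R^r$. Otherwise we could project the other family onto its span, keeping all inner products and increasing no norm.

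Let $\Lambda$ be the set of integer combinations of the $u_i$. The linear map $u\mapsto(\langle u,v_j\rangle)_j$ is injective and sends $\Lambda$ into $\mathbb Z^n$. So $\Lambda$ is discrete, and hence a full-rank lattice. Let $P$ be its Voronoi cell, and put $\rho=6\max_j\|v_j\|^2$. By Lemma 4,
$$e(\rho P,tv_j)=e\big(P,(t/\rho)v_j\big)\le|t|/6.$$

The centroid of $\rho P$ is $0$. Lemma 5 therefore gives signs with $y=\sum_j\sigma_jv_j\in\rho P$. Since $\pm u_i\in\Lambda$,
$$|(A\sigma)_i|=|\langle u_i,y\rangle|\le\frac\rho2\|u_i\|^2\le3\gamma_2(A)^2.\qquad\square$$

We pass from signs to roundings by the argument of Lovász, Spencer and Vesztergombi [21].

**Theorem 5** *Let $A$ be an integer matrix and let $x,w\in\mathbb R^n$. There is a rounding $\bar x$ of $x$ with*
$$w^T\bar x\le w^Tx\qquad\text{and}\qquad\|A(\bar x-x)\|_\infty\le3\gamma_2(A)^2.$$

*Proof* First let $x\in2^{-L}\mathbb Z^n$. For $k=L,L-1,\dots,1$, let $J$ be the set of coordinates that are currently odd multiples of $2^{-k}$. Apply Theorem 4 to the columns in $J$, and extend the signs by zeros to a vector $\sigma$. Replacing $\sigma$ by $-\sigma$ if necessary, we have $w^T\sigma\le0$. Add $2^{-k}\sigma$ to the current vector.

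After this step all coordinates are multiples of $2^{-(k-1)}$, and none has left its original interval $[\lfloor x_j\rfloor,\lceil x_j\rceil]$. The final vector is a rounding of no greater cost. Its error is at most $3\gamma_2(A)^2\sum_{k\ge1}2^{-k}$.

A general $x$ is a limit of such vectors with the same floors and ceilings. Some rounding occurs infinitely often along the sequence, and it satisfies both inequalities for $x$. $\square$

Theorem 5 applies to any mixture of covering, packing and equality constraints. For covering, it extends Theorem 3 beyond 0/1 entries as far as the integrality gap is concerned.

**Corollary 1** *For a nonnegative integer matrix with $\gamma=\gamma_2(A)$, the integrality gap of* (2) *is at most $1+3\gamma^2$. If $c=+\infty$ and all nonzero demands are at least $\beta\ge1$, it is at most $1+3\gamma^2/\beta$.*

*Proof* The second claim follows by applying Theorem 5 to $(1+3\gamma^2/\beta)x^*$.

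For the first, we saturate capacities as in [5]. Let $s=1+3\gamma^2$, $x_j=\min\{c_j,sx_j^*\}$ and $T=\{j\mid x_j=c_j\}$. The rounding $\bar x$ from Theorem 5 agrees with $x$ on $T$, respects the capacities, and costs at most $sw^Tx^*$.

Put $b_i'=b_i-\sum_{j\in T}A_{ij}c_j$. Rows with $b_i'\le0$ are satisfied. If $b_i'\ge1$, then $\sum_{j\notin T}A_{ij}x_j^*\ge b_i'$, and so $\sum_{j\notin T}A_{ij}\bar x_j\ge sb_i'-3\gamma^2\ge b_i'$. $\square$

## 6 Hardness

Known examples and hardness results for hypergraph vertex cover show that the quadratic dependence on the norm is correct.

**Theorem 6** *Let $k\ge2$ be an integer, and let $\mathcal A_k$ be the class of 0/1 matrices with $\gamma_2(A)^2\le k$.*

(i) *Over $\mathcal A_k$, the supremum of the integrality gap of* (2) *equals $k$ for 0/1 demands. For general demands it lies in $[k,k+1]$.*

(ii) *Over $\mathcal A_k$, the largest hereditary discrepancy and the best possible error bound in Theorem 5 both lie in $[k,3k]$.*

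(iii) *Under the Unique Games Conjecture, weighted set cover on $\mathcal A_k$ is NP-hard to approximate within $k-\varepsilon$, for every $\varepsilon>0$.*

*Proof* The upper bounds are Theorems 3, 4 and 5. Every 0/1 matrix with $k$ ones in each row belongs to $\mathcal A_k$. Take as rows the incidence vectors of all $k$-subsets of $\{1,\dots,n\}$, with unit costs.

The vector with all entries $1/k$ is a fractional cover, while an integral cover needs $n-k+1$ columns. Letting $n\to\infty$ proves (i).

For $n\ge2k-1$, every signing gives $k$ columns the same sign, so the discrepancy is $k$. Next, let $x$ have all entries $1-k/n$. A rounding of no greater cost has at least $k$ zeros, so some row loses $k(1-k/n)$. This proves (ii).

Khot and Regev [18] showed that, under the Unique Games Conjecture, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-\varepsilon$. This gives (iii). $\square$

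The recent preprint [23] proves the Unique Games Conjecture, which removes the assumption from (iii). For $k\ge4$, Karthik and Minzer [17] prove the required NP-hardness directly. Together with Theorem 3, these results show that the approximation threshold of weighted set cover on $\mathcal A_k$ is exactly $k$.

Theorem 4 fails for real matrices. The matrix whose rows are all the vectors in $\{\pm n^{-1/2}\}^n$ has norm at most 1 and discrepancy $\sqrt n$.

## 7 Some related problems

### 7.1 Domination and the least eigenvalue

Let $A_G$ be the adjacency matrix of a simple graph $G$. Dominating set with costs, demands and capacities is problem (2) for $A_G+I$. Edge domination is the case of line graphs, whose least eigenvalue is at least $-2$.

Line graphs are also claw-free, but that property does not suffice when there are costs. A graph formed by two cliques with arbitrary edges between them is claw-free, and it encodes set cover if one clique is made prohibitively expensive. The eigenvalue bound does suffice.

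**Theorem 7** *Let $\tau\ge1$ be rational. In graphs whose least adjacency eigenvalue is at least $-\tau$, minimum cost dominating set is approximable within $\tau^2$. With arbitrary demands and capacities it is approximable within $2\tau^2$.*

*Proof* Write $A_G+\tau I\succeq0$ as the Gram matrix of rational vectors $v_i$, so that $\|v_i\|^2=\tau$. Put $U_i=\tau v_iv_i^T$ and $V_j=v_jv_j^T/\tau$. Then $\operatorname{tr}(U_iV_j)$ equals $\tau^2$ if $i=j$, equals 1 if $i$ and $j$ are adjacent, and equals 0 otherwise. This is a $(1,\tau^2,\tau^2)$-factorization of $A_G+I$, and Theorem 2 applies. $\square$

### 7.2 Hyperedge domination and simultaneous covering

Larger values of $q$ produce logarithmic factors. In particular, Theorem 2 recovers the order $k\log k$ of the hypergraph bound in [5], and allows demands and capacities.

**Theorem 8** *In hypergraphs with edges of size at most $k$, where $k\ge2$, the $(b,c)$-EDS problem is approximable within $k(1+3\lceil\ln k\rceil)$.*

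*Proof* For a hyperedge $F$, let $D_F$ be the diagonal matrix whose diagonal is the incidence vector of $F$. Put $U_F=3D_F$, $V_F=D_F/3$ and $q=\lceil\ln k\rceil$. Then $\operatorname{tr}(U_FV_{F'})=|F\cap F'|$ and $\operatorname{tr}(V_F^q)\le k/3^q\le1$. This is a $(q,3k,k)$-factorization, and Theorem 2 applies. $\square$

The same device handles many covering problems that share their columns.

**Theorem 9** *Suppose that the rows of a 0/1 matrix are given partitioned into blocks, each of factorization norm at most $\gamma$. Suppose also that each column is nonzero in at most $\Delta$ blocks, where $\Delta\ge2$. Then* (2) *is approximable within $1+3\gamma^2\lceil\ln\Delta\rceil$.*

*Proof* Discard the zero blocks. A nonzero 0/1 matrix has norm at least 1, so Lemma 1 gives each block a $(1,\kappa,1)$-factorization with a common $\kappa\le\frac{15}{14}\gamma^2$. Wherever a column is zero in a block, replace its factor for that block by zero.

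Let $V_j$ be $\frac5{14}$ times the direct sum of the factors of column $j$. Let $U_i$ be $\frac{14}5$ times the factor of row $i$, placed in its own block. For $q=\lceil\ln\Delta\rceil$ we have $\operatorname{tr}(V_j^q)\le\Delta(5/14)^q\le1$. This is a $(q,\frac{14}5\kappa,1)$-factorization with $\frac{14}5\kappa\le3\gamma^2$, and Theorem 2 applies. $\square$

When each block is a single row, this is the classical $O(\log\Delta)$ bound for sparse columns.

### 7.3 Nets and covering by translates

**Corollary 2** (i) *If the incidence matrix of a finite set system has factorization norm $\gamma$, then every probability measure on its points admits an $\varepsilon$-net of size at most $\gamma^2/\varepsilon$.*

(ii) *Let $S$ be a nonempty subset of a finite abelian group $\Gamma$. Expand its indicator function in characters as $\sum_\chi s_\chi\chi$, and put $L=\sum_\chi|s_\chi|$. Then $\Gamma$ is covered by at most $L^2|\Gamma|/|S|$ translates of $S$.*

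*Proof* For (i), give demand 1 to the sets of measure at least $\varepsilon$ and demand 0 to the others. With unit costs, the measure divided by $\varepsilon$ is a fractional solution of cost $1/\varepsilon$. Apply Theorem 3(ii).

For (ii), the covering matrix is $A_{gh}=\sum_\chi s_\chi\chi(g)\overline{\chi(h)}$. Let $u_g$ have coordinates $s_\chi|s_\chi|^{-1/2}\chi(g)$ and let $v_h$ have coordinates $|s_\chi|^{1/2}\chi(h)$, over the characters with $s_\chi\ne0$. Viewed as real vectors, they have squared norm $L$ and inner product $A_{gh}$. So $\gamma_2(A)\le L$. Giving every translate the value $1/|S|$ is a fractional cover, and Theorem 3(ii) applies. $\square$

## 8 Conclusion

Capacitated edge domination has a constant approximation factor for a general reason: its matrix has bounded factorization norm. The square of this norm bounds both the integrality gap of 0/1 covering programs and the hereditary discrepancy of integer matrices, up to the constants above and independently of their size.

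Three questions remain. Can the rounding of Theorem 5 be found in polynomial time, perhaps with a larger constant? Can the additive 1 in Theorem 3(i) be removed? Can the constant 3 in Theorem 5 be lowered to 1?
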